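\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\boldsymbol{x}}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mlt}{mlt}
\DeclareMathOperator{\gd}{gd}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
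\newtheorem{definition}[theorem]{Definition}

\title{Exact Public Sample Thresholds for Private Gaussian Learning:\\ The View from Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under pure differential privacy, an unbounded family of Gaussians cannot be learned from any number of private samples, but a few public samples remove the obstacle. We determine exactly how many are needed for every such family that is convex and semialgebraic in its natural parameters. This includes all Gaussian graphical models. The answer is the least $m$ such that, in every limit of affine images of the family, the maximum likelihood estimator from $m$ samples exists almost surely. With $m$ public samples any accuracy is achievable, and with $m-1$ no nontrivial accuracy is.

From this characterization we obtain: (1) a square-root law, by which $\sqrt{2N}+1$ public samples suffice whenever the precision matrices span $N$ dimensions; (2) for graphical models, a threshold that is monotone under graph minors and is bounded exactly when the treewidth is; and (3) tight bounds of $\Theta(\sqrt{\Delta d})$ for undirected models of degree $\Delta\ge3$ on $d$ variables, $\Delta+2$ for Bayesian networks of in-degree $\Delta$, and $3$ for attractive models. The case of the complete graph shows that $d+1$ public samples are necessary for Gaussians in $\R^d$ at every error below $1$, which answers two questions of Ben-David, Bie, Canonne, Kamath, and Singhal.
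\end{abstract}

\section{Introduction}

A learner that satisfies pure differential privacy (DP)~\cite{dmns06} must know roughly where to look. It can select a good hypothesis from a finite list, but it cannot search an unbounded family, however much private data it has~\cite{bksw19}. A small public dataset can supply the missing information. Bie, Kamath, and Singhal~\cite{bks22} showed that $d+1$ public samples make all Gaussians over $\R^d$ privately learnable. Ben-David, Bie, Canonne, Kamath, and Singhal~\cite{bbcks23} then showed that the public samples a class requires are, in general, those required to compress it. They also proved that $d-1$ public samples do not suffice for Gaussians, at an error exponentially small in $d$.

The number $d+1$ has two unusual features. It does not depend on the target error, and it is only about the square root of the number of parameters. General bounds through VC dimension show neither feature, and \cite{bbcks23} asks which parameter of a class accounts for the difference. The equivalence with compression does not by itself compute the answer for a given class. In particular, it leaves open what happens for the structured models of high-dimensional statistics, where $d$ public samples would be a lot to ask for.
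\begin{quote}\itshape
Given a Gaussian model, exactly how many public samples does private learning require, and which property of the model decides this?
\end{quote}
We answer this question for all convex semialgebraic models. For graphical models there are three natural guesses: the degree, the treewidth, and the number of samples at which the maximum likelihood estimator (MLE) begins to exist. Each turns out to be wrong by a factor of order $\sqrt d$ on some graphs.

\subsection{Our contributions}

The natural parameters of $\cN(\mu,\Sigma)$ are the precision matrix $K=\Sigma^{-1}$ and the vector $K\mu$. A \emph{convex Gaussian model} restricts them to a closed convex semialgebraic set. Every exponential subfamily of the Gaussians is of this kind, and so are models with sign constraints. A \emph{degeneration} of a model is a limit of its images under affine changes of coordinates (Definition~\ref{def:deg}).

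\begin{theorem}[The exact threshold (Informal; see Theorem~\ref{thm:main})]
For a convex Gaussian model $\cQ$ and an integer $m\ge1$, the following are equivalent.
\begin{enumerate}
\item In every degeneration of $\cQ$, the MLE from $m$ samples exists almost surely.
\item With high probability, the MLE from $m$ samples is within a bounded factor of the truth, uniformly over $\cQ$.
\item With $m$ public samples, $\cQ$ is privately learnable for every error, failure probability, and privacy parameter.
\item With $m$ public samples, $\cQ$ is privately learnable for some error below $1$, some failure probability below $1$, and some privacy parameter.
\end{enumerate}
\end{theorem}

We call the least such $m$ the \emph{public threshold} $\tau$ of the model. One learner attains it for all models: it computes the MLE on the public data and searches privately around it. For unrestricted Gaussians $\tau=d+1$. This closes the gap between $d$ and $d+1$ in \cite{bbcks23}, and gives the dimension-independent error that they ask for.

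Our second result shows that the square-root relation between $d+1$ and the number of parameters is a general phenomenon. Throughout, $\alpha$ is the error in total variation and $\eps$ is the privacy parameter.

\begin{theorem}[The square-root law (Informal; see Theorem~\ref{thm:sqrt})]
Any class of Gaussians over $\R^d$ whose precision matrices span a space of dimension $N$ is privately learnable with fewer than $\sqrt{2N}+1$ public samples. With $O(\sqrt N)$ public samples, the number of private samples can be taken to be
\[
n=\tilde O\left(\frac{N+d}{\alpha^2}+\frac{N+d}{\alpha\eps}\right).
\]
\end{theorem}

The graphical model of a graph $G$ consists of the Gaussians whose precision matrices vanish on the non-edges of $G$. Its threshold $\tau(G)$ is tied to two known graph parameters. These are the Colin de Verdi\`ere-type parameter $\nu^=(G)$ of van der Holst~\cite{vdh03} and the Gram dimension $\gd(G)$ of Laurent and Varvitsiotis~\cite{lv14}.

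\begin{theorem}[Graphical models (Informal; see Theorem~\ref{thm:graphs} and Corollary~\ref{cor:graphs})]
The threshold $\tau(G)$ does not increase under taking minors, and
\[
\nu^=(G)+1\ \le\ \tau(G)\ \le\ \gd(G)+1 .
\]
A family of graphs has bounded threshold if and only if it has bounded treewidth.
\end{theorem}

Table~\ref{tab} lists some resulting values. The grid shows why degenerations matter. Its MLE exists from four samples~\cite{gs18}, yet every private learner needs $\Omega(\sqrt d)$ public ones. In the other direction, cubic expanders have treewidth $\Omega(d)$ but need only $O(\sqrt d)$ public samples.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Class over $\R^d$ (mean unknown) & Public samples & Reference\\
\hline
All Gaussians & $d+1$ & Corollary~\ref{cor:full}\\
All log-concave densities & $d+1$ & Corollary~\ref{cor:shift}\\
Chordal graph with clique number $\omega$ & $\omega+1$ & Corollary~\ref{cor:graphs}\\
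$\sqrt d\times\sqrt d$ grid & $\Theta(\sqrt d)$ & Corollary~\ref{cor:graphs}\\
Unknown graph of maximum degree $\Delta\ge3$ & $\Theta(\sqrt{\Delta d})$ & Corollary~\ref{cor:graphs}\\
Unknown Bayesian network of in-degree $\Delta$ & $\Delta+2$ & Theorem~\ref{thm:width}\\
All attractive (MTP$_2$) Gaussians, $d\ge2$ & $3$ & Theorem~\ref{thm:width}\\
\hline
\end{tabular}
\caption{Each number is both necessary and sufficient, and none depends on the error.}\label{tab}
\end{table}

The threshold also governs mixtures, where a dependence on the error does appear.

\begin{theorem}[Mixtures (Informal; see Theorem~\ref{thm:mix})]
If a convex Gaussian model has threshold $\tau\ge2$, then for $k\ge2$ its $k$-mixtures are privately learnable with $\Theta(k\tau/\alpha)$ public samples and no fewer.
\end{theorem}

In particular, the bound $\tilde O(kd/\alpha)$ of \cite{bbcks23} for mixtures of Gaussians is tight up to its logarithmic factors, and these can be removed.

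\subsection{Technical overview}

\paragraph{The upper bound.} Choose coordinates in which the true distribution is standard. The samples then have a fixed law, and it is the model that varies with the truth. Adding the degenerations makes the set of possible models compact. If the MLE could be arbitrarily far from the truth with constant probability, concavity of the log-likelihood would give a limit model in which the MLE fails to exist with positive probability. So the MLE confines the truth to a bounded set, and private hypothesis selection finishes the job.

\paragraph{The lower bound.} The MLE fails to exist when the samples lie in an affine subspace onto which the model can collapse. Suppose this happens with positive probability. We use Sard's theorem to find a random such subspace for which $m$ points drawn on it have a joint \emph{density}. Giving the subspace a small thickness $\sigma$ then barely changes the law of the $m$ points. The public data therefore cannot distinguish among arbitrarily many scales $\sigma$, and pure DP cannot search through all of them. Flat Gaussians also appear in the lower bound of \cite{bbcks23}, where the position of the hyperplane is hidden. Hiding the thickness gains the last sample and extends to all convex models.

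\paragraph{The square-root law.} We need to show that no nonzero matrix $A$ in an $N$-dimensional space nearly annihilates all the samples. After $t$ samples, the value $Az$ at a fresh point $z$ is controlled outside a subspace of dimension $O(N/t)$. Since $A$ is symmetric, each further sample $y$ controls $y^\top Az=z^\top Ay$ and removes one of the remaining dimensions. The total $t+O(N/t)$ is smallest at $t\approx\sqrt N$.

\paragraph{Graphs.} A very strong edge forces its two endpoints to be almost equal, which in the limit contracts the edge. More generally, strong local constraints confine the variables to a subspace, and on that subspace a sparse model may become the model of all Gaussians.

\subsection{Related work}

The closest works are \cite{bks22} and \cite{bbcks23}. Our learner follows their plan of using public data to bound the search, and for unrestricted Gaussians its first step is the preconditioner of \cite{bks22}. Alon, Bassily, and Moran~\cite{abm19} study the analogous question for classification. Under approximate DP every learnable class is privately learnable without public data~\cite{aab26}, so the thresholds studied here do not arise in that model.

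The description of when the MLE exists in terms of recession directions is classical~\cite{bn78}. The number of samples needed for existence in a graphical model has been studied at length~\cite{buhl93,uhler12,gs18,bdg21}, and it is two for centered attractive models~\cite{sh15,luz19}. These results do not say whether the estimate is near the truth uniformly over the model. Theorem~\ref{thm:main} identifies the sample size at which it is, a statement that does not involve privacy.

Several of our steps adapt known ideas. Deducing existence of the MLE from the full dimension of a set of low-rank sufficient statistics is Uhler's criterion~\cite{uhler12}. The leave-one-out bound on leverage in Lemma~\ref{lem:inject} is standard~\cite{clm15}. Restricting to the kernel of a matrix with the strong Arnold property, and the triangular grid that we use, come from Colin de Verdi\`ere~\cite{cdv98}. Grid minors were used in \cite{kkmr21} to prove lower bounds for preconditioned sparse regression over graphical models.

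\subsection{Limitations}

\paragraph{Scope.} Our characterization covers convex Gaussian models. We do not give a parameter for arbitrary classes of distributions.

\paragraph{Private samples and running time.} At exactly $\tau$ public samples, our private sample bound contains a constant that depends on the model and comes from compactness. Theorem~\ref{thm:sqrt}(2) is explicit, but may use more than $\tau$ public samples. Hypothesis selection takes exponential time. At the end of Section~\ref{sec:sqrt} we note how to avoid it, at a cost in private samples.

\paragraph{A formula for graphs.} The two bounds on $\tau(G)$ agree for chordal graphs and whenever $\gd(G)\le4$. Whether $\nu^=(G)=\gd(G)$ for all graphs was asked in \cite{lv14}, and we do not settle it.

\section{Preliminaries}

\subsection{Notation}

We write $\Sym^d$ for the symmetric $d\times d$ matrices, with inner product $\langle A,B\rangle=\tr(AB)$, and $\Sym^d_+$ for the positive semidefinite ones. The Euclidean, operator, and Frobenius norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$. The standard Gaussian on $\R^d$ is $\gamma$. For a distribution $p$, we denote by $p^m$ the law of $m$ independent samples, and by $Tp$ its image under a map $T$. Total variation distance is $\tv(p,q)=1-\int\min(p,q)$. All affine maps are invertible.

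\subsection{Public-private learning}

\begin{definition}[Public-private learner \cite{bbcks23}]
An \emph{$(\alpha,\beta,\eps)$-learner} for a class $\cQ$ takes $m$ public and $n<\infty$ private samples, and outputs a distribution $Q$. It must have two properties.
\begin{enumerate}
\item For every fixed public dataset, changing one private sample changes the probability of any set of outputs by a factor of at most $e^\eps$.
\item If all samples are drawn independently from some $p\in\cQ$, then $\tv(Q,p)\le\alpha$ with probability at least $1-\beta$.
\end{enumerate}
\end{definition}

By the first property, replacing all the private samples by zeros changes the probability of any set of outputs by a factor of at most $e^{\eps n}$. We refer to this as \emph{group privacy}.

\begin{fact}[Private hypothesis selection \cite{bksw19,aak21}]\label{fact:select}
Given a finite list of $\ell$ distributions and
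$n=O\big(\log(\ell/\beta)\,(\frac1{\alpha^2}+\frac1{\alpha\eps})\big)$
samples from $p$, there is an $\eps$-DP algorithm with the following guarantee. If some member of the list is within $\alpha/6$ of $p$, then its output is within $\alpha$ of $p$ with probability at least $1-\beta$.
\end{fact}

\subsection{Gaussian models and their degenerations}

For $\theta=(K,h)\in\Sym^d\times\R^d$, let $q_\theta(x)=-\frac12x^\top Kx+h^\top x$. When $K\succ0$, the density $p_\theta\propto e^{q_\theta}$ is $\cN(K^{-1}h,K^{-1})$. We set $\theta_0=(I,0)$, so that $p_{\theta_0}=\gamma$. An affine map $T$ acts linearly on parameters through $q_{T\theta}=q_\theta\circ T^{-1}+\text{const}$, and $Tp_\theta=p_{T\theta}$.

A set is \emph{semialgebraic} if it is a finite Boolean combination of polynomial inequalities. By the Tarski--Seidenberg theorem, sets defined from these with real quantifiers are again semialgebraic.

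\begin{definition}[Convex Gaussian model]
A \emph{convex Gaussian model} is a closed, convex, semialgebraic set $\Theta\subseteq\Sym^d_+\times\R^d$ that contains a point with $K\succ0$. Its class of distributions is $\cQ(\Theta)=\{p_\theta:\theta=(K,h)\in\Theta,\ K\succ0\}$.
\end{definition}

We say that closed sets $\Theta_i$ \emph{converge} to a closed set $\Theta'$ if $\dist(\theta,\Theta_i)\to\dist(\theta,\Theta')$ for every $\theta$. In that case every point of $\Theta'$ is a limit of points $\theta_i\in\Theta_i$, and every accumulation point of such a sequence lies in $\Theta'$. By the Arzel\`a--Ascoli theorem, every sequence of closed sets containing $\theta_0$ has a convergent subsequence.

\begin{definition}[Degeneration]\label{def:deg}
A \emph{standardization} of $\Theta$ is an affine image $T\Theta$ that contains $\theta_0$. A \emph{degeneration} of $\Theta$ is a limit of standardizations.
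\end{definition}

\begin{fact}[Semialgebraic sets]\label{fact:sa}
\leavevmode
\begin{enumerate}
\item Every semialgebraic set is a finite disjoint union of analytic submanifolds, each analytically diffeomorphic to an open cube $(0,1)^a$ with $a\ge0$ \cite[Proposition~2.9.10]{bcr98}.
\item A Hausdorff limit of nonempty compact fibers of one semialgebraic set is semialgebraic \cite{bro92,ls04}.
\end{enumerate}
\end{fact}

Every degeneration $\Theta'$ is again a convex Gaussian model. It is clearly closed and convex, and it contains $\theta_0$. To see that it is semialgebraic, map the sets $T\Theta$ into the open unit ball by $\theta\mapsto\theta/(1+|\theta|)$ and take closures. These are the fibers of a semialgebraic set indexed by $T$. Along a subsequence they have a Hausdorff limit, whose intersection with the open ball is the image of $\Theta'$.

\begin{definition}[Thresholds]
The \emph{maximum likelihood threshold} $\mlt(\Theta)$ is the least $m\ge1$ such that the likelihood attains its maximum over $\cQ(\Theta)$ for Lebesgue-almost every $\bx\in(\R^d)^m$. The \emph{public threshold} is
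\[
\tau(\Theta)=\max\{\mlt(\Theta'):\Theta'\text{ is a degeneration of }\Theta\}.
\]
\end{definition}

Finally, for $\kappa\ge2$, the Gaussians $\cN(\mu,K^{-1})$ and $\cN(\mu',K'^{-1})$ are \emph{$\kappa$-close} if
\[
\kappa^{-1}K\preceq K'\preceq\kappa K\qquad\text{and}\qquad(\mu-\mu')^\top(K+K')(\mu-\mu')\le\kappa .
\]
This relation is symmetric and is preserved by affine maps. The MLE commutes with affine maps as well.

\section{The connection to maximum likelihood}

Our lower bounds rest on the following obstruction.

\begin{definition}[Hiding]\label{def:hide}
A class $\cQ$ is \emph{$m$-hiding} if for every integer $\ell$ and every $\eta>0$ there are finitely supported priors $\pi_1,\dots,\pi_\ell$ on $\cQ$ such that:
\begin{enumerate}
\item[(a)] the laws $P_s=\E_{p\sim\pi_s}[p^m]$ satisfy $\tv(P_s,P_1)<\eta$ for all $s$;
\item[(b)] $\tv(p,p')>1-\eta$ whenever $p$ and $p'$ lie in the supports of different priors.
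\end{enumerate}
\end{definition}

\begin{theorem}[The exact threshold]\label{thm:main}
Let $\Theta$ be a convex Gaussian model, let $\cQ=\cQ(\Theta)$, and let $m\ge1$. The following are equivalent.
\begin{enumerate}
\item $m\ge\tau(\Theta)$.
\item For every $\beta>0$ there is a $\kappa$ such that, for every $p\in\cQ$, the MLE from $m$ samples of $p$ exists and is $\kappa$-close to $p$ with probability at least $1-\beta$.
\item For all $\alpha,\beta\in(0,1)$ and $\eps>0$, there is an $(\alpha,\beta,\eps)$-learner for $\cQ$ with $m$ public samples.
\item For some $\alpha,\beta\in(0,1)$ and $\eps>0$, there is an $(\alpha,\beta,\eps)$-learner for $\cQ$ with $m$ public samples.
\item $\cQ$ is not $m$-hiding.
\end{enumerate}
\end{theorem}

The implication $3\Rightarrow4$ is trivial. Propositions~\ref{prop:12}, \ref{prop:23}, \ref{prop:45}, and~\ref{prop:51} give the other four. The reductions of \cite{bbcks23} preserve any sample size that is independent of $\alpha$ and $\beta$, so $\tau$ is also the threshold for sample compression and for list learning. The remaining case $m=0$ is known: a class is learnable to every accuracy without public data exactly when it is totally bounded~\cite{bksw19}.

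\subsection{When the MLE exists}

For $\bx=(x_1,\dots,x_m)$, let $\cL_{\bx}(\theta)=\sum_i\log\big((2\pi)^{d/2}p_\theta(x_i)\big)$, and let $\cL_{\bx}(\theta)=-\infty$ when $K$ is singular. We have
\begin{equation}\label{eq:det}
\cL_{\bx}(\theta)\le\tfrac m2\log\det K .
\end{equation}
Hence $\cL_{\bx}(\theta)$ is upper semicontinuous in $(\bx,\theta)$. It is concave in $\theta\in\Sym^d_+\times\R^d$, and strictly concave where it is finite. For a model $\Theta$ containing $\theta_0$, define the closed convex set
\[
S(\Theta,\bx)=\{\theta\in\Theta:\cL_{\bx}(\theta)\ge\cL_{\bx}(\theta_0)\}.
\]
Call $\bx$ \emph{flat} for $\Theta$ if there is a direction $\xi=(\Omega,b)$ with $\Omega\ne0$ such that $\theta_0+t\xi\in\Theta$ for all $t\ge0$ and $\Omega x_i=b$ for all $i$. Such an $\Omega$ is necessarily positive semidefinite.

\begin{lemma}\label{lem:flat}
Let $\Theta$ be a convex Gaussian model containing $\theta_0$, and let $m\ge1$. If $\bx$ is flat, then the MLE does not exist. If $\bx$ is not flat, then $S(\Theta,\bx)$ is compact, and the MLE exists and is unique.
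\end{lemma}
\begin{proof}
Along a ray in $\Theta$ with direction $\xi=(\Omega,b)\neq0$,
\[
\cL_{\bx}(\theta_0+t\xi)-\cL_{\bx}(\theta_0)=t\sum_iq_\xi(x_i)-m\log\E_\gamma\big[e^{tq_\xi}\big].
\]
If $\xi$ witnesses flatness, then every $x_i$ maximizes the nonconstant concave function $q_\xi$. The right side is then $-m\log\E_\gamma[e^{t(q_\xi-\max q_\xi)}]$, which tends to infinity.

Conversely, if $S(\Theta,\bx)$ is unbounded, it contains a ray from $\theta_0$, on which the right side is nonnegative. Dividing by $t$ and letting $t\to\infty$ gives $\sum_iq_\xi(x_i)\ge m\sup q_\xi$. So every $x_i$ maximizes $q_\xi$, which means $\Omega x_i=b$. Also $\Omega\ne0$, since otherwise $\xi=0$. Thus $\bx$ is flat. When $S(\Theta,\bx)$ is compact, $\cL_{\bx}$ attains its maximum there, at a unique point.
\end{proof}

Every subsample of a flat sample is flat, and $d+1$ affinely independent points are never flat. So the MLE exists almost surely for all $m\ge\mlt(\Theta)$, and $\mlt(\Theta)\le\tau(\Theta)\le d+1$.

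\subsection{Existence in all degenerations implies learning}

\begin{proposition}[$1\Rightarrow2$]\label{prop:12}
Let $m\ge\tau(\Theta)$ and $\beta>0$. There is a $\kappa$ such that, for every standardization of $\Theta$, the MLE from $\bx\sim\gamma^m$ exists and is $\kappa$-close to $\gamma$ with probability at least $1-\beta$.
\end{proposition}
This gives statement 2, since for each $p\in\cQ$ we may use coordinates in which $p=\gamma$.
\begin{proof}
We claim that there is an $R$ such that, for every standardization $\Theta^*$, the set $S(\Theta^*,\bx)$ lies within distance $R$ of $\theta_0$ with probability at least $1-\beta/2$.

Suppose not. By convexity, there are then standardizations $\Theta_i$ for which the closed sets
\[
E_i=\{\bx:\theta_0+i\xi\in S(\Theta_i,\bx)\text{ for some unit vector }\xi\}
\]
have probability more than $\beta/2$. Pass to a subsequence along which $\Theta_i\to\Theta'$. With probability at least $\beta/2$, the sample $\bx$ lies in infinitely many of the remaining $E_i$. Fix such an $\bx$, with witnesses $\xi_i$, and let $\xi$ be an accumulation point of the $\xi_i$. For every $t\ge0$, convexity gives $\theta_0+t\xi_i\in S(\Theta_i,\bx)$ once $i\ge t$. Upper semicontinuity then gives $\theta_0+t\xi\in S(\Theta',\bx)$. By Lemma~\ref{lem:flat}, the MLE in $\Theta'$ does not exist at $\bx$. This contradicts $m\ge\mlt(\Theta')$ and proves the claim.

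By Markov's inequality, $\sum_i|x_i|^2\le2md/\beta$ with probability at least $1-\beta/2$. When both events hold, the MLE $\hat\theta=(\hat K,\hat h)$ exists and $|\hat\theta-\theta_0|\le R$. Since $\cL_{\bx}(\hat\theta)\ge\cL_{\bx}(\theta_0)=-\frac12\sum_i|x_i|^2$, inequality~\eqref{eq:det} gives $\det\hat K\ge e^{-2d/\beta}$. These two bounds confine $p_{\hat\theta}$ to a fixed compact set of nondegenerate Gaussians.
\end{proof}

\begin{proposition}[$2\Rightarrow3$]\label{prop:23}
Suppose that, for every $p\in\cQ$, the MLE from $m$ samples is $\kappa$-close to $p$ with probability at least $1-\beta/2$. Then $\cQ$ has an $(\alpha,\beta,\eps)$-learner with $m$ public samples and
\[
n=O\left(\Big(\dim(\Theta)\log\frac{\kappa d}\alpha+\log\frac2\beta\Big)\Big(\frac1{\alpha^2}+\frac1{\alpha\eps}\Big)\right)
\]
private samples.
\end{proposition}
\begin{proof}
Compute the MLE $\hat p$ on the public data. If it does not exist, output a fixed distribution. Otherwise, use coordinates in which $\hat p=\gamma$. Every Gaussian that is $\kappa$-close to $\gamma$ has its parameters in the convex set $\{\kappa^{-1}I\preceq K\preceq\kappa I,\ |h|\le\kappa\}$. On this set the sufficient statistics have variance $\poly(\kappa,d)$, so $\theta\mapsto p_\theta$ is $\poly(\kappa,d)$-Lipschitz in total variation. The part of the model inside this set lies in a ball of radius $\poly(\kappa,d)$ in an affine space of dimension $\dim\Theta$. It therefore has an $\alpha/6$-cover of size $(\kappa d/\alpha)^{O(\dim\Theta)}$. The cover depends only on the public data. Apply Fact~\ref{fact:select} to it with the private data.
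\end{proof}

\subsection{Hiding rules out learning}

\begin{lemma}\label{lem:guess}
If $\cQ$ is $m$-hiding, then for all $\alpha<1$ and $\delta>0$ there is a finitely supported prior $\pi$ on $\cQ$ such that every randomized estimator $B$ satisfies
\[
\Pr_{p\sim\pi,\ \bx\sim p^m}\big[\tv(B(\bx),p)\le\alpha\big]\le\delta .
\]
\end{lemma}
\begin{proof}
Take $\eta=1/\ell^2$ in Definition~\ref{def:hide}, and let $\pi$ be the average of the $\pi_s$. Let $O_s$ be the set of distributions within distance $\alpha$ of the support of $\pi_s$. Suppose that $Q$ lies in $J$ of these sets, with witnesses $p_1,\dots,p_J$. For densities with respect to a common measure, we have pointwise
\[
\sum_i\min(Q,p_i)\le Q+\sum_{i<j}\min(p_i,p_j).
\]
Indeed, the term with the largest $p_i$ is at most $Q$, and each other term $j$ is at most $p_j=\min(p_i,p_j)$. Integrating gives $J(1-\alpha)\le1+J^2\eta\le2$. The probability in the lemma is therefore at most
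\[
\frac1\ell\sum_s\Pr_{\bx\sim P_s}[B(\bx)\in O_s]\le\eta+\frac1\ell\sum_s\Pr_{\bx\sim P_1}[B(\bx)\in O_s]\le\frac1{\ell^2}+\frac2{(1-\alpha)\ell}.
\]
This is at most $\delta$ for large $\ell$.
\end{proof}

\begin{proposition}[$4\Rightarrow5$]\label{prop:45}
An $m$-hiding class has no $(\alpha,\beta,\eps)$-learner with $m$ public samples, for any $\alpha,\beta<1$ and $\eps>0$.
\end{proposition}
\begin{proof}
Suppose a learner uses $n$ private samples. Let $B$ run it with all private samples set to zero. By group privacy and Lemma~\ref{lem:guess}, the learner succeeds with probability at most $e^{\eps n}\delta$ when $p\sim\pi$. Choose $\delta<(1-\beta)e^{-\eps n}$.
\end{proof}

\subsection{Non-existence in a degeneration implies hiding}

Definition~\ref{def:hide} involves finitely many distributions and strict inequalities, and it is invariant under affine maps. This gives the following.

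\begin{lemma}[Transfer]\label{lem:transfer}
Suppose there are affine maps $T_i$ such that every $p'\in\cQ'$ is a total variation limit of distributions $T_ip_i$ with $p_i\in\cQ$. If $\cQ'$ is $m$-hiding, then so is $\cQ$. \qed
\end{lemma}

We also need a standard consequence of the change of variables formula.

\begin{lemma}\label{lem:push}
Let $Z\subseteq\R^a$ be open, and let $\Psi\colon\R\times Z\to\R^c$ be continuously differentiable. Suppose that $\Psi(0,\cdot)$ has surjective derivative almost everywhere. If a random point $z\in Z$ has a density, then the law of $\Psi(\sigma,z)$ converges to that of $\Psi(0,z)$ in total variation as $\sigma\to0$.
\end{lemma}
\begin{proof}
Let $z_0$ be a point where the derivative is surjective. Choose a linear map $\Lambda\colon\R^a\to\R^{a-c}$ such that $F_\sigma=(\Psi(\sigma,\cdot),\Lambda)$ has invertible derivative at $z_0$ when $\sigma=0$. By the inverse function theorem, $(\sigma,z)\mapsto(\sigma,F_\sigma(z))$ is a diffeomorphism on $(-\rho,\rho)\times Z_0$, for some $\rho>0$ and some ball $Z_0$ around $z_0$.

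Let $f\ge0$ be continuous with compact support in $Z_0$. The image of $f$ under $F_\sigma$ has a density that is jointly continuous in $\sigma$ and the point. By Scheff\'e's lemma, these images converge in $L^1$ as $\sigma\to0$. The same then holds for their projections onto the first $c$ coordinates. The balls $Z_0$ cover almost all of $Z$, so by a partition of unity, finite sums of such functions $f$ approximate the density of $z$ in $L^1$. The lemma follows because taking images does not increase $L^1$ distance.
\end{proof}

\begin{proposition}[$5\Rightarrow1$]\label{prop:51}
If $1\le m<\tau(\Theta)$, then $\cQ(\Theta)$ is $m$-hiding.
\end{proposition}
\begin{proof}
Let $\Theta'$ be a degeneration with $\mlt(\Theta')>m$. By Lemma~\ref{lem:transfer}, it suffices to show that $\cQ(\Theta')$ is $m$-hiding. By Lemma~\ref{lem:flat}, the samples in $(\R^d)^m$ that are flat for $\Theta'$ do not form a null set.

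\paragraph{Parametrizing the flat samples.} After rescaling, every witness of flatness lies in the semialgebraic set
\[
\Xi=\{\xi=(\Omega,b):\ \tr\Omega=1,\ \ b\in\range\Omega,\ \ \theta_0+t\xi\in\Theta'\text{ for all }t\ge0\}.
\]
Split $\Xi$ according to the rank of $\Omega$ and apply Fact~\ref{fact:sa}(1). This covers $\Xi$ by finitely many analytic families $\xi(u)=(\Omega(u),b(u))$, each indexed by an open cube $U$ on which $\Omega(u)$ has constant rank.

For one such family, let $\Pi(u)$ be the orthogonal projection onto $\ker\Omega(u)$. It is analytic in $u$ because the rank is constant. The matrix $M=\sigma^2I+\Omega(u)+\Pi(u)$ is positive definite for every real $\sigma$. We can therefore define an analytic map on $\R\times U\times(\R^d)^m$ by
\[
\Psi(\sigma,u,g_1,\dots,g_m)=\Big(M^{-1}b+\big(\Pi+\sigma M^{-1/2}(I-\Pi)\big)g_i\Big)_{i=1}^m .
\]
Considering $\ker\Omega$ and $\range\Omega$ separately shows that, for $\sigma>0$,
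\[
\Pi+\sigma M^{-1/2}(I-\Pi)=(I+\sigma^{-2}\Omega)^{-1/2},\qquad M^{-1}b=(I+\sigma^{-2}\Omega)^{-1}\sigma^{-2}b .
\]
So for $\sigma>0$ and independent $g_i\sim\gamma$, the map $\Psi$ produces $m$ independent samples from
\[
p_{\sigma,u}\coloneqq p_{\theta_0+\sigma^{-2}\xi(u)}\in\cQ(\Theta').
\]
For $\sigma=0$ and fixed $u$, its image is exactly $\{\bx:\Omega(u)x_i=b(u)\text{ for all }i\}$.

\paragraph{The thickness is invisible.} The images of the finitely many maps $\Psi(0,\cdot)$ cover the flat samples, so one of these images is not null. Fix that family. By Sard's theorem, $\Psi(0,\cdot)$ has surjective derivative at some point. Some $dm\times dm$ minor of its Jacobian is thus a nonzero analytic function on the connected set $U\times(\R^d)^m$, and so it is nonzero almost everywhere. Let $u$ be uniform on $U$. By Lemma~\ref{lem:push}, the laws $\E_u[p_{\sigma,u}^m]$ converge in total variation as $\sigma\to0$. In particular, they are pairwise within $\eta/2$ for all $\sigma\in(0,\sigma_1]$, for some $\sigma_1>0$.

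\paragraph{Different thicknesses are far apart.} For Gaussians $p,p'$ with precision matrices $K,K'$ and any means,
\[
1-\tv(p,p')\le\int\sqrt{pp'}\le\frac{(\det K\det K')^{1/4}}{\det\big(\frac{K+K'}2\big)^{1/2}}\le2^{d/2}\Big(\frac{\det K}{\det K'}\Big)^{1/4}.
\]
Since $\Omega\succeq0$ has trace one, $\sigma^{-2}\le\det(I+\sigma^{-2}\Omega)\le(1+\sigma^{-2})^d$. We can therefore choose $\sigma_1>\sigma_2>\dots>\sigma_\ell>0$ decreasing so quickly that $\tv(p_{\sigma_s,u},p_{\sigma_{s'},u'})>1-\eta$ for all $s\ne s'$ and all $u,u'$.

Let $\pi_s$ be the law of $p_{\sigma_s,u}$. The map $u\mapsto p^m_{\sigma_s,u}$ is continuous in total variation. Rounding $u$ to a fine finite grid in $U$ thus makes each prior finitely supported, while moving each $P_s$ by less than $\eta/4$. Both conditions of Definition~\ref{def:hide} hold.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

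\begin{corollary}[All Gaussians]\label{cor:full}
The model of all Gaussians over $\R^d$ has $\tau=d+1$. For all $\alpha,\beta<1$ and $\eps>0$, it has no $(\alpha,\beta,\eps)$-learner with $d$ public samples.
\end{corollary}
\begin{proof}
Any $d$ points lie on a hyperplane $\{x:v^\top x=c\}$, so they are flat, with witness $(vv^\top,cv)$. Hence $d+1\le\mlt\le\tau\le d+1$.
\end{proof}

\section{The square-root law}\label{sec:sqrt}

Let $L\subseteq\Sym^d$ be a linear space that contains a positive definite matrix. Write $\Theta_L=(L\cap\Sym^d_+)\times\R^d$, $\cQ_L=\cQ(\Theta_L)$, and $\tau(L)=\tau(\Theta_L)$. Any class of Gaussians, convex or not, is contained in $\cQ_L$ when $L$ is the span of its precision matrices.

\begin{theorem}[The square-root law]\label{thm:sqrt}
\leavevmode
\begin{enumerate}
\item If $\dim L=N$, then $\binom{\tau(L)}2\le N$. In particular, $\tau(L)<\sqrt{2N}+1$.
\item Let $\beta\le1/2$. A union of $M$ classes $\cQ_L$, each with $\dim L\le N$, has an $(\alpha,\beta,\eps)$-learner with
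\[
m=O\Big(\sqrt N\log\frac1\beta\Big)\qquad\text{and}\qquad n=O\left(\Big((N+d)\log\frac d{\alpha\beta}+\log M\Big)\Big(\frac1{\alpha^2}+\frac1{\alpha\eps}\Big)\right).
\]
\end{enumerate}
\end{theorem}

By Corollary~\ref{cor:full}, the inequality $\binom{\tau(L)}2\le N$ is an equality for $L=\Sym^d$.

\subsection{The Gram dimension bounds the threshold}

\begin{definition}[Gram dimension; cf.\ \cite{lv14}]
The \emph{Gram dimension} $\gd(L)$ is the least $r$ such that for every $\Sigma\in\Sym^d_+$ there is an $X\in\R^{d\times r}$ with $\langle A,XX^\top\rangle=\langle A,\Sigma\rangle$ for all $A\in L$.
\end{definition}

\begin{proposition}\label{prop:gd}
$\tau(L)\le\gd(L)+1$.
\end{proposition}
\begin{proof}
Let $r=\gd(L)$, and let $\Theta'$ be a degeneration of $\Theta_L$. It is a limit of models $\Theta_{L_i}$, where $L_i=B_i^\top LB_i$ contains $I$ and $B_i$ is invertible. Note that $\gd(L_i)=r$. Pass to a subsequence along which $L_i$ converges to a subspace $L'$ of the same dimension. Then $I\in L'$ and $\Theta'\subseteq L'\times\R^d$.

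Given $\Sigma\succeq0$, choose $X_i\in\R^{d\times r}$ with $X_iX_i^\top-\Sigma\perp L_i$. Since $I\in L_i$, we have $\|X_i\|_F^2=\tr\Sigma$. An accumulation point $X$ thus exists, and it satisfies $XX^\top-\Sigma\perp L'$.

Let $\Phi(X)$ be the orthogonal projection of $XX^\top$ onto $L'$. We have shown that the image of the polynomial map $\Phi$ is the projection of all of $\Sym^d_+$, which has nonempty interior in $L'$. By Sard's theorem, the derivative of $\Phi$ is surjective somewhere, and hence almost everywhere.

Now suppose that $(x_0,\dots,x_r)$ is flat for $\Theta'$, and let $X$ have columns $x_i-x_0$. Then $\Omega X=0$ for some nonzero $\Omega\in L'$. For every $Y$ we get $\langle\Omega,D\Phi(X)[Y]\rangle=2\tr(Y^\top\Omega X)=0$, so the derivative at $X$ is not surjective. The flat samples of size $r+1$ therefore form a null set.
\end{proof}

\begin{fact}[\cite{bar95,pat98}]\label{fact:pataki}
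If $N$ linear equations have a solution in $\Sym^d_+$, then they have one whose rank $r$ satisfies $\binom{r+1}2\le N$.
\end{fact}

Proposition~\ref{prop:gd} and Fact~\ref{fact:pataki} prove Theorem~\ref{thm:sqrt}(1).

\subsection{An explicit bound}

\begin{lemma}\label{lem:inject}
Let $L\subseteq\Sym^d$ have dimension $N\ge1$, let $t=\lceil100\sqrt N\rceil$, and let $x_1,\dots,x_{2t}\sim\gamma$ be independent. With probability at least $9/10$,
\[
\sum_{j=1}^{2t}|Ax_j|^2\ge\frac{\|A\|_F^2}{10^6d^2}\qquad\text{for all }A\in L .
\]
\end{lemma}
\begin{proof}
For $x\in\R^d$, let $E_x\colon L\to\R^d$ be the map $A\mapsto Ax$. Put $\lambda=10^{-5}d^{-2}$, and define the operators
\[
H_s=\lambda\,\mathrm{Id}+\sum_{j\le s}E_{x_j}^*E_{x_j}
\]
on $L$. Let $z\sim\gamma$ be an additional independent point, and let $C=E_zH_t^{-1}E_z^*\in\Sym^d_+$.

\paragraph{The first $t$ samples control most directions of $Az$.} Let $H=H_t+E_z^*E_z$. The $t+1$ numbers $\tr(E_xH^{-1}E_x^*)$, for $x\in\{x_1,\dots,x_t,z\}$, have the same distribution. Their sum is $\tr(\mathrm{Id}-\lambda H^{-1})\le N$. By the Woodbury identity, $E_zH^{-1}E_z^*=C(I+C)^{-1}$. Hence $\E\tr\big(C(I+C)^{-1}\big)\le N/t$.

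Let $W$ be the span of the eigenvectors of $C$ with eigenvalue at least $1$, and let $\Pi$ be the orthogonal projection onto $W$. Then $\E\dim W\le2N/t\le t/5000$, so $\dim W\le t/4$ except with probability $0.001$. Since $\|(I-\Pi)C(I-\Pi)\|\le1$,
\begin{equation}\label{eq:perp}
|(I-\Pi)Az|\le\langle A,H_tA\rangle^{1/2}\qquad\text{for all }A\in L .
\end{equation}

\paragraph{The next $t$ samples control the rest.} Let $Y$ have columns $x_{t+1},\dots,x_{2t}$. It is independent of $W$. For $a\ge c$, the largest singular value of an $a\times c$ standard Gaussian matrix is at most $\sqrt a+\sqrt c+4$, and the smallest is at least $\sqrt a-\sqrt c-4$, each except with probability $e^{-8}$ \cite{ds01}. We have $100\le t\le101d$. So, apart from a further probability $3e^{-8}$,
\[
|Y^\top w|\ge|w|\ \text{ for all }w\in W,\qquad\text{and}\qquad1+|z|+\|Y\|\le23\sqrt d .
\]
Since $A$ is symmetric, $|Y^\top Az|=|(AY)^\top z|\le|z|\,\|AY\|_F$. Therefore
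\[
|\Pi Az|\le|Y^\top\Pi Az|\le|z|\,\|AY\|_F+\|Y\|\,|(I-\Pi)Az| .
\]
Together with \eqref{eq:perp}, this gives $|Az|\le23\sqrt d\,\langle A,H_{2t}A\rangle^{1/2}$ for all $A\in L$.

\paragraph{Conclusion.} Let $A_0$ be a unit eigenvector of $H_{2t}$ for its least eigenvalue. It is independent of $z$, and $\|A_0\|\ge1/\sqrt d$. Hence $|A_0z|\ge0.1/\sqrt d$ except with probability $0.08$. In total, with probability at least $9/10$, the least eigenvalue of $H_{2t}$ is at least $(230d)^{-2}\ge\lambda+10^{-6}d^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}(2)]
We may assume $N\le d^2$. Take $m=1+2\lceil100\sqrt N\rceil\lceil\ln(2/\beta)\rceil$. Suppose $p\in\cQ_L$, and use coordinates in which $p=\gamma$, so that $I\in L$.

Let $\bar x$ be the mean of the public samples. The scatter matrix $\sum_i(x_i-\bar x)(x_i-\bar x)^\top$ equals $XX^\top$ for a standard Gaussian $d\times(m-1)$ matrix $X$. Apply Lemma~\ref{lem:inject} to disjoint blocks of columns of $X$, and apply Markov's inequality twice. With probability at least $1-\beta/2$,
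\[
\|AX\|_F^2\ge\frac{\|A\|_F^2}{10^6d^2}\ \text{ for all }A\in L,\qquad\tr XX^\top\le\frac{8md}\beta,\qquad|\bar x|^2\le\frac{8d}\beta .
\]
The sample is then not flat, so the MLE exists. Its mean is $\bar x$, and its precision matrix satisfies the stationarity condition $m\tr(\hat K^{-1}A)=\langle A,XX^\top\rangle$ for all $A\in L$. Taking $A=I$ gives $\|\hat K^{-1}\|\le8d/\beta$. Taking $A=\hat K$ gives
\[
md=\tr(X^\top\hat KX)\ge\frac{\|\hat KX\|_F^2}{\|\hat K\|}\ge\frac{\|\hat K\|}{10^6d^2}.
\]
So the MLE is $\kappa$-close to $p$ with $\kappa=\poly(d/\beta)$. Build the cover from the proof of Proposition~\ref{prop:23} for each of the $M$ models, and apply Fact~\ref{fact:select} to the union of these covers.
\end{proof}

For a single space $L$, the public step is a convex log-determinant program. Since it leaves a Gaussian with polynomially bounded parameters, the private step can be replaced by the polynomial-time pure DP learner of \cite{hkmn23}. For constant $\beta$ this uses $\tilde O(d^2/\alpha^2+d^2/(\alpha\eps))$ private samples, with the same $O(\sqrt N)$ public ones.

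\section{Applications}

\subsection{Graphical models}

For a graph $G$ on $\{1,\dots,d\}$, let $L_G$ be the space of symmetric matrices whose off-diagonal entries vanish on the non-edges of $G$. Write $\tau(G)=\tau(L_G)$ and $\gd(G)=\gd(L_G)$. A matrix $\Omega\in L_G$ has the \emph{strong Arnold property} if the only symmetric $Y\perp L_G$ with $\Omega Y=0$ is $Y=0$. The parameter $\nu^=(G)$ is the largest nullity of a positive semidefinite $\Omega\in L_G$ with this property~\cite{vdh03}.

\begin{theorem}\label{thm:graphs}
If $H$ is a minor of $G$, then $\tau(H)\le\tau(G)$. Moreover, $\nu^=(G)+1\le\tau(G)\le\gd(G)+1$.
\end{theorem}

Both lower bounds come from the same lemma.

\begin{lemma}[Restriction]\label{lem:restrict}
Let $\Omega\in L\cap\Sym^d_+$ have nullity $r\ge1$, and let the columns of $V\in\R^{d\times r}$ be a basis of its kernel. Then $\tau(L)\ge\tau(V^\top LV)$.
\end{lemma}
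\begin{proof}
After a linear change of coordinates, $V$ consists of the first $r$ basis vectors and $\Omega=0_r\oplus I_{d-r}$. Let $B_\sigma=I_r\oplus\sigma I_{d-r}$. For every $A\in L$,
\[
B_\sigma(A+\sigma^{-2}\Omega)B_\sigma\ \longrightarrow\ (V^\top AV)\oplus I_{d-r}\qquad\text{as }\sigma\to0 .
\]
If $V^\top AV\succ0$, the left side is positive definite for small $\sigma$. So for each $p\in\cQ_{V^\top LV}$, the product $p\otimes\cN(0,I_{d-r})$ is a limit of members of $\cQ_{B_\sigma LB_\sigma}$, and this class is a linear image of $\cQ_L$. Taking the product with a fixed distribution preserves hiding. By Lemma~\ref{lem:transfer}, $\cQ_L$ is therefore $m$-hiding whenever $\cQ_{V^\top LV}$ is. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graphs}]
Deleting an edge shrinks the class, so it cannot increase $\tau$. To delete a vertex $v$, apply Lemma~\ref{lem:restrict} with $\Omega=e_ve_v^\top$. To contract an edge $uv$, apply it with $\Omega=(e_u-e_v)(e_u-e_v)^\top$. The restrictions of the quadratic forms in $L_G$ to $\{x_u=x_v\}$ are exactly the forms of the contracted graph.

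Next, let $\Omega$ attain $r=\nu^=(G)$. If $R\in\Sym^r$ is orthogonal to $V^\top L_GV$, then $Y=VRV^\top$ is orthogonal to $L_G$ and satisfies $\Omega Y=0$. So $R=0$, and $V^\top L_GV=\Sym^r$. Lemma~\ref{lem:restrict} and Corollary~\ref{cor:full} give $\tau(G)\ge r+1$. The upper bound is Proposition~\ref{prop:gd}.
\end{proof}

We combine the theorem with two results from graph theory. Here $\tw$ denotes treewidth.

\begin{fact}[\cite{lv14}]\label{fact:lv}
Every graph satisfies $\gd(G)\le\tw(G)+1$. If $G$ has no $K_5$ minor and no $K_{2,2,2}$ minor, then $\gd(G)\le4$.
\end{fact}

\begin{fact}[\cite{ct21}]\label{fact:grid}
There is a constant $C$ such that every graph of treewidth at least $Cg^{10}$ has the $g\times g$ grid as a minor.
\end{fact}

\begin{corollary}\label{cor:graphs}
\leavevmode
\begin{enumerate}
\item A chordal graph with clique number $\omega$ has $\tau(G)=\omega+1$.
\item We have $\tau(G)\le3$ if and only if $G$ is a forest, $\tau(G)\le4$ if and only if $G$ has no $K_4$ minor, and $\tau(G)\le5$ if and only if $G$ has no $K_5$ or $K_{2,2,2}$ minor.
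\item The $g\times g$ grid has $\lfloor g/2\rfloor+1\le\tau(G)\le g+2$.
\item Every graph satisfies $c\cdot\tw(G)^{1/10}\le\tau(G)\le\tw(G)+2$, for an absolute constant $c>0$.
\item Let $3\le\Delta\le d$. The union of the graphical models of maximum degree at most $\Delta$ requires $\Omega(\sqrt{\Delta d})$ public samples. For constant $\beta$, it is learnable with $O(\sqrt{\Delta d})$ public and $\tilde O\big(\frac{\Delta d}{\alpha^2}+\frac{\Delta d}{\alpha\eps}\big)$ private samples.
\end{enumerate}
\end{corollary}
\begin{proof}
A $K_r$ minor forces $\tau(G)\ge r+1$. Part 1 follows from this and Fact~\ref{fact:lv}, since a chordal graph has treewidth $\omega-1$.

For part 2, forests have treewidth at most $1$, and graphs without a $K_4$ minor have treewidth at most $2$. It remains to check that $\nu^=(K_{2,2,2})\ge5$. Let the non-edges be $14,25,36$, let $v=(1,1,1,0,0,0)^\top$, and let $\Omega=vv^\top$. If $Y\perp L_G$, then $v^\top Y=(0,0,0,Y_{14},Y_{25},Y_{36})$. So $\Omega Y=0$ forces $Y=0$.

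For part 3, the upper bound holds because the grid has treewidth at most $g$. For the lower bound, let $r=\lfloor g/2\rfloor\ge1$. Let $H$ be the triangular grid on the vertices $(i,j)$ with $i,j\ge0$ and $i+j<r$, formed by the triangles $\{(i,j),(i+1,j),(i,j+1)\}$. It is a minor of the square grid: represent $(i,j)$ by the two vertices in row $j$ and columns $2i+j$ and $2i+j+1$. Let $\Omega\in L_H$ be the matrix of the form
\[
\sum_{i+j<r-1}\big(x_{i,j+1}-x_{i,j}-x_{i+1,j}\big)^2 .
\]
On its kernel, the values $y_i=x_{i,0}$ are free and $x_{i,j}=\sum_a\binom ja y_{i+a}$. The square $x_{i,j}^2$ contains the monomial $y_iy_{i+j}$. Every other monomial $y_ay_c$ in it, with $a\le c$, has $[a,c]\subsetneq[i,i+j]$. By induction on $j$, these squares span all quadratic forms in $y$. They belong to $L_H$, so Lemma~\ref{lem:restrict} gives $\tau(H)\ge r+1$.

Part 4 follows from part 3 and Facts~\ref{fact:lv} and~\ref{fact:grid}.

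For the lower bound in part 5, let $r=\lfloor\sqrt{\Delta d}/3\rfloor$. Replace each vertex of $K_r$ by a path on $\lceil r/(\Delta-2)\rceil$ vertices, each of which carries at most $\Delta-2$ of the original edges. This graph has maximum degree at most $\Delta$, has at most $3r^2/\Delta+r\le d$ vertices, and has a $K_r$ minor. For the upper bound, apply Theorem~\ref{thm:sqrt}(2) with $N=O(\Delta d)$ and $\log M=O(\Delta d\log d)$.
\end{proof}

\subsection{Bayesian networks and attractive models}

In a Gaussian Bayesian network of in-degree $\Delta$, the variables can be ordered so that each is an affine function of at most $\Delta$ earlier ones, plus independent Gaussian noise. A Gaussian is \emph{attractive}, or MTP$_2$, if $K_{ij}\le0$ for all $i\ne j$. In contrast to Corollary~\ref{cor:graphs}(5), the public cost of these two classes does not grow with the dimension.

\begin{theorem}\label{thm:width}
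Fix any $\alpha,\beta\in(0,1)$ and $\eps>0$. For $\Delta<d$, the class of all Gaussian Bayesian networks of in-degree $\Delta$ is learnable with $\Delta+2$ public samples and no fewer. For $d\ge2$, the class of all attractive Gaussians is learnable with $3$ public samples and no fewer.
\end{theorem}
\begin{proof}
For subspaces $W_1,\dots,W_J\subseteq\R^d$, let $F(W_1,\dots,W_J)$ be the cone of sums $\sum_jA_j$ with $A_j\succeq0$ and $\range A_j\subseteq W_j$. It is closed, convex, and semialgebraic. Let $F_s$ be this cone for the coordinate subspaces of dimension $s$. We claim that $\tau(F_s\times\R^d)\le s+1$.

Every standardization has the form $F(W_1,\dots,W_J)\times\R^d$ with $J=\binom ds$ and $\dim W_j=s$. Given a convergent sequence of them, pass to a subsequence along which the subspaces converge. Since $\tr A_j\le\tr\sum_iA_i$, the summands of any convergent sequence of matrices are bounded. So the degeneration is contained in $F(W_1,\dots,W_J)\times\R^d$ for the limit subspaces.

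Suppose that $(x_0,\dots,x_s)$ is flat for the degeneration, and let $X$ have columns $x_i-x_0$. The witness $\Omega=\lim_{t\to\infty}(I+t\Omega)/t$ is a sum $\sum_jA_j$ as above, and $\sum_j\tr(X^\top A_jX)=0$. Hence $X^\top v=0$ for some nonzero $v$ in some $W_j$. This is a null event, which proves the claim.

The precision matrix of a Bayesian network is a sum of rank-one terms, each supported on a variable and its parents. So it lies in $F_{\Delta+1}$. The class also contains $p\otimes\cN(0,I)$ for every Gaussian $p$ over $\R^{\Delta+1}$, so it is $(\Delta+1)$-hiding by Corollary~\ref{cor:full} and Theorem~\ref{thm:main}.

A positive definite matrix with nonpositive off-diagonal entries lies in $F_2$ \cite{bcpt05}, so three samples suffice for attractive Gaussians. They form a convex Gaussian model. Suppose that $y=x_1-x_0$ has $y_1,y_2>0$, and let $v=(y_2,-y_1,0,\dots,0)^\top$. Then $(vv^\top,vv^\top x_0)$ witnesses that $(x_0,x_1)$ is flat. Hence $\tau\ge\mlt\ge3$.
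\end{proof}

\subsection{Mixtures}

\begin{theorem}\label{thm:mix}
Let $\Theta$ be a convex Gaussian model with $\tau=\tau(\Theta)\ge2$. Let $k\ge2$, $0<\alpha\le1/8$, and $\eps>0$. The least number of public samples used by an $(\alpha,1/10,\eps)$-learner for $k$-mixtures of $\cQ(\Theta)$ lies between two absolute constant multiples of $k\tau/\alpha$.
\end{theorem}
\begin{proof}
Call a component \emph{rare} if fewer than $\tau$ public samples come from it.

\paragraph{Upper bound.} A component of weight $w$ receives $Z\sim\mathrm{Bin}(m,w)$ public samples, and
\[
w\Pr[Z<\tau]\le w\tau\,\E\Big[\frac1{Z+1}\Big]\le\frac\tau{m+1}.
\]
So for $m=\lceil1000k\tau/\alpha\rceil$, the rare components have total weight at most $\alpha/20$ with probability at least $0.98$. Choose $\kappa$ from Theorem~\ref{thm:main} for failure probability $1/(50k)$. With probability at least $0.98$, every other component is $\kappa$-close to the MLE of its first $\tau$ public samples.

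For each set of $\tau$ public samples whose MLE exists, take a finite $\alpha/20$-cover of the Gaussians that are $\kappa$-close to that MLE. List all $k$-mixtures of the resulting Gaussians whose weights are multiples of $1/\lceil20k/\alpha\rceil$. On the two events above, this finite list contains a distribution within $3\alpha/20<\alpha/6$ of the truth. Apply Fact~\ref{fact:select} with failure probability $1/20$.

\paragraph{Lower bound.} Let $m\le(k-1)\tau/(32\alpha)$ and $w=8\alpha/(k-1)$. The class is $(\tau-1)$-hiding. Let $\pi$ be the prior from Lemma~\ref{lem:guess} for error $1-w/2$ and a small $\delta$. Draw $p_1,\dots,p_{k-1}\sim\pi$ independently, and let
\[
p=(1-8\alpha)p_0+w\sum_{i=1}^{k-1}p_i
\]
for a fixed $p_0\in\cQ(\Theta)$. The expected number of components $i\ge1$ that are not rare is at most $8\alpha m/\tau\le(k-1)/4$. So, with probability at least $1/2$, the rare components $i\ge1$ have total weight at least $4\alpha$.

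Suppose this happens and the output $Q$ is accurate. Then
\[
\alpha\ge\int(p-Q)_+\ge\sum_{i\ge1\text{ rare}}\int(wp_i-Q)_+\ge\sum_{i\ge1\text{ rare}}\Big(w-\int\min(p_i,Q)\Big).
\]
Hence $\tv(Q,p_i)\le1-w/2$ for some rare $i\ge1$.

Now replace the private data by zeros. Fix $i$, and condition on the component labels of the public samples, on the other components, and on their samples. If $i$ is rare, then $Q$ is an estimator that sees at most $\tau-1$ samples of $p_i$. So $\tv(Q,p_i)\le1-w/2$ has probability at most $\delta$. By group privacy and a union bound, the learner succeeds with probability at most $1/2+e^{\eps n}k\delta$. This is less than $9/10$ for small $\delta$.
\end{proof}

\section{Distribution shift and non-Gaussian data}

The same number of public samples suffices when the data are not Gaussian, and when the public and private distributions differ.

\begin{theorem}\label{thm:shift}
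Let $\Theta$ be a convex Gaussian model, and let $\cF$ be a set of densities on $\R^d$ that is totally bounded in total variation. For all $\alpha,\beta,\eps>0$, there is an algorithm that uses $m=\tau(\Theta)$ public samples, is $\eps$-DP in its finitely many private samples, and has the following guarantee. Let $f,\tilde f\in\cF$, and let $T$ be an affine map with $T\gamma\in\cQ(\Theta)$. Given public samples from $T\tilde f$ and private samples from $Tf$, the algorithm outputs a distribution within $\alpha$ of $Tf$ with probability at least $1-\beta$.
\end{theorem}
\begin{proof}
The set $\{\tilde f^m:\tilde f\in\cF\}$ is totally bounded in $L^1$. So there is a $\beta'>0$ such that every event of probability at most $\beta'$ under $\gamma^m$ has probability at most $\beta/2$ under every $\tilde f^m$. Take $\kappa$ from Proposition~\ref{prop:12} for $\beta'$, and consider the standardization $T^{-1}\Theta$. With probability at least $1-\beta/2$, the Gaussian MLE $\hat p$ of the public samples is $\kappa$-close to $T\gamma$.

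Write $\hat p=\hat T\gamma$ for an affine map $\hat T$. Then $\hat T^{-1}T$ lies in a compact set of invertible affine maps that depends only on $\kappa$ and $d$. Affine maps act continuously and isometrically on $L^1$, so the images of $\cF$ under this compact set form a totally bounded set. Take a finite $\alpha/6$-cover of it, map the cover by $\hat T$, and apply Fact~\ref{fact:select}.
\end{proof}

\begin{corollary}\label{cor:shift}
\leavevmode
\begin{enumerate}
\item For every fixed $\rho<1$, the class $\cQ(\Theta)$ is learnable with $\tau(\Theta)$ public samples drawn from any Gaussian within total variation distance $\rho$ of the private distribution.
\item The class of log-concave densities on $\R^d$ is learnable with $d+1$ public samples and no fewer.
\end{enumerate}
\end{corollary}
\begin{proof}
For part 1, let $\cF$ be the set of Gaussians within distance $\rho$ of $\gamma$. It is compact, since $\tv(p,\gamma)\to1$ as $p$ leaves every compact set of nondegenerate Gaussians.

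For part 2, let $\Theta$ be the model of all Gaussians, and let $\cF$ be the set of log-concave densities with mean zero and identity covariance. These densities have a common integrable envelope~\cite{ks16}, so every sequence of them has a subsequence that converges weakly to a density. For log-concave densities this implies convergence in total variation~\cite{cs10}. Hence $\cF$ is totally bounded. The lower bound is Corollary~\ref{cor:full}.
\end{proof}

\end{document}
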